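\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\begin{center}
\Large\textbf{Sharp efficiency bounds for exact designs in compound design problems and mixed models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Criteria that depend on several designs are usually optimized over approximate designs, although each design may consist of only a few observations. We determine how much can be lost in passing to exact designs. For compound problems with additive information the loss is bounded in terms of the leverage of a single observation, whatever the numbers of parameters and designs. With one observation per design the bounds are sharp and vanish at leverage $1/2$. For multiple-group random coefficient regression we find the exact worst-case efficiency for linear criteria, for all numbers of parameters, random effects, units and observations per unit. The guarantee covers estimation, prediction and multivariate response, and it is achieved in polynomial time. We also construct a single exact design that is efficient for estimation under all criteria and all covariance matrices of the random effects.
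\end{abstract}

\section{Introduction}

This paper is about exact designs for compound design problems, in which several designs have to be chosen at once and each has its own number of observations. \citet{prus20} proved equivalence theorems for approximate designs in such problems and applied them to multiple-group random coefficient regression (RCR) models. She left open the construction of exact designs and the prediction of random parameters. An approximate design is normally justified by a large number of observations. In RCR models, however, the weights distribute the observations of \emph{one unit}, and this number stays small however large the study is. So it is not clear how much of the precision promised by the approximate theory a real experiment can reach.

\citet{prusfil} compute exact designs in these models by a heuristic algorithm. Approximate designs for prediction are studied in \citet{prusschw} and \citet{prus23}. The rounding method of \citet{pukrie} needs at least as many observations as support points. For a single design with $m$ univariate observations and $p$ parameters, the efficiency $(m-p+1)/m$ can be guaranteed for linear criteria \citep{avron,derwar,nst}, and $(\sqrt m-\sqrt{p-1})^2/m$ for the $E$-criterion \citep{lwz}. Applied unit by unit, these bounds need $m\ge p$ and do not improve with the number of units. \citet{dlm} replace $p$ by an effective dimension, with larger constants. For several designs, known as partition constraints in computer science, \citet{bansal} show that $A$- and $E$-optimal exact designs are in general NP-hard to approximate within any reasonable factor. The rounding step of \citet{bls} requires leverages that decrease logarithmically in the dimension.

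We first treat compound problems with additive information. If each observation has leverage at most $\eta<1/2$ under the approximate design, then exact designs reach the efficiency $(1-2\eta)/(1-\eta)$ for any given linear criterion, and $1-2\sqrt{\eta(1-\eta)}$ in the Loewner ordering. Both constants are best possible. With several observations per design we obtain bounds that are optimal up to one observation per design.

We then consider RCR models with $p$ parameters, where group $i$ has $n_i$ units, $m_i$ observations per unit and $q_i$ random effects. We show that the worst-case efficiency of the best exact design for linear criteria is exactly the positive part of
\[
\min_i\Big(1-\frac{r_i}{m_i}-\frac{p-1-r_i}{n_im_i}\Big),\qquad r_i=\min(q_i,p-1).
\]
So a random effect costs one observation per unit, and a further fixed effect costs one observation per group. For estimation we also find one exact design that serves all criteria and all covariance matrices of the random effects. Its guaranteed efficiency has the same limit for large groups.

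The proofs use the mixed characteristic polynomials and the barrier method of \citet{bss} and \citet{mss2,mss3}. \citet{cohen} and \citet{branden} extended this method to matrices of higher rank, and \citet{lwz} applied it to single designs. The Kadison--Singer bound of \citet{mss2} concerns the largest eigenvalue. For two-valued random vectors \citet{bcms} improved it to $1+2\sqrt{\eta(1-\eta)}$, the mirror image of our second constant. The main new steps here are inequalities for the whole covariance matrix (Lemmas~\ref{l2}~b) and~\ref{l4}), the comparison of $n$ units with a single design in Theorem~\ref{t5}, and the extremal models.

Section~2 contains the bounds for compound design problems. RCR models are treated in Section~3, and Section~4 gives examples. Section~5 discusses what remains open.

\section{Exact Designs for Compound Design Problems}

For $i=1,\dots,s$ we take $m_i\ge1$ observations in an experimental region $\mathcal X_i$. An observation at $x\in\mathcal X_i$ has a $d\times d$ information matrix $A_i(x)\succeq0$ of arbitrary rank, where $\succeq$ is the Loewner ordering. A fixed matrix $B\succeq0$ represents information that does not depend on the designs.

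An approximate design $\bxi=(\xi_1,\dots,\xi_s)$ consists of finitely supported probability measures with moment matrices $M_i=\sum_x\xi_i(x)A_i(x)$. An exact design $\bx=(x_{ih})$ consists of $m_i$ not necessarily distinct points of each $\mathcal X_i$. The information matrices are
\[
H(\bxi)=B+\sum_{i}m_iM_i,\qquad H(\bx)=B+\sum_{i,h}A_i(x_{ih}).
\]
All exact designs that we construct use only support points of $\bxi$.

We prove two kinds of statements about the covariance matrix $C=H^{-1}$. The first is that a random exact design satisfies $\Ex\,C(\bx)\preceq C(\bxi)/e$. Then for every linear criterion $\tr(VC)$, $V\succeq0$, some realization has efficiency at least $e$ relative to $\bxi$. The same holds for the $D$-criterion $\det(KCK^\top)^{1/k}$ with a $k\times d$ matrix $K$ of rank $k$: take $V=K^\top(KC(\bxi)K^\top)^{-1}K$ and use the inequality of arithmetic and geometric means. The second kind is that one exact design satisfies $C(\bx)\preceq C(\bxi)/e$. This design has efficiency at least $e$ for all monotone homogeneous criteria at once.

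\subsection{Auxiliary polynomials}

For a polynomial $P$ on symmetric $d\times d$ matrices we write $\partial_AP=\tr(A\nabla P)$ for the derivative in direction $A$, with $\nabla P$ symmetric. Let $\cP$ be the set of all polynomials
\[
(1+\partial_{A_1})\cdots(1+\partial_{A_k})\det,\qquad k\ge0,\quad A_1,\dots,A_k\succeq0.
\]
For $P\in\cP$ we put
\[
\cA(P)=\{X:\ P(X+\lambda I)>0\text{ for all }\lambda\ge0\},\qquad C_P=\nabla P/P .
\]
Thus $\cA(\det)$ is the set of positive definite matrices, and $C_{\det}(X)=X^{-1}$.

On univariate polynomials we use the operator $S=1+\mathrm d/\mathrm dz$, which preserves real-rootedness. Non-zero constants count as real-rooted. Let $(m)_j=m(m-1)\cdots(m-j+1)$. From $S^m(zg)=zS^mg+mS^{m-1}g$ we obtain
\begin{equation}\label{shift}
[S^m(z^jg)](0)=(m)_j\,[S^{m-j}g](0),\qquad j\le m .
\end{equation}
The first lemma collects standard facts on stable polynomials in the form that we need.

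\begin{lem}\label{l1}
Let $P\in\cP$, let $X$ be symmetric and let $A\succeq0$.
\begin{enumerate}
\item[a)] The polynomial $z\mapsto P(X+zA)$ is real-rooted or identically zero.
\item[b)] A continuous path on which $P\neq0$ lies in $\cA(P)$ if one of its points does.
\item[c)] If $X\in\cA(P)$ or $X\succeq0$, then $z\mapsto P(X+zA)$ has non-negative coefficients. Hence $X\in\cA(P)$ implies $X+A\in\cA(P)$, and every $X\succeq0$ with $P(X)>0$ lies in $\cA(P)$.
\item[d)] If $X\in\cA(P)$, there are numbers $a_k>0$ and matrices $R_0,R_k\succeq0$ with
\[
P(X+zA)=P(X)\prod_k(1+a_kz),\qquad C_P(X+zA)=R_0+\sum_k\frac{R_k}{1+a_kz}.
\]
In particular $C_P(X+A)\preceq C_P(X)$.
\end{enumerate}
\end{lem}

\begin{proof}
We claim that $P(Z)\ne0$ for all complex symmetric $Z$ with positive definite imaginary part. This holds for $\det$. If it holds for $P$, then all zeros of $z\mapsto P(Z+zA)$ have negative imaginary part. Therefore
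\begin{equation}\label{im}
\operatorname{Im}\,(\partial_AP/P)(Z)<0\quad\text{or}\quad\partial_AP(Z)=0,
\end{equation}
and the claim holds for $(1+\partial_A)P$.

a), b) For $Y\succ0$ the polynomial $P(X+zY)$ has degree $d$ and leading coefficient $\det Y$. It is real-rooted by the claim, and its zeros are continuous in $(X,Y)$. Letting $Y\to A$ gives a). In b) the largest zero for $Y=I$ cannot pass through $0$.

c) Let $X\in\cA(P)$. When $I$ is deformed into $Y\succ0$, the zeros of $P(X+zY)$ stay negative because $P(X)\ne0$. So the coefficients are positive, and they are non-negative in the limit $Y\to A$. Applying this to $X+\lambda I$ gives $X+A\in\cA(P)$ and $X\in\cA((1+\partial_A)P)$. By induction, $\cA(P)$ contains all positive definite matrices. The statements for $X\succeq0$ follow by continuity.

d) The product formula follows from a) and c). For $V\succeq0$ consider the real rational function $g(z)=\tr(VC_P(X+zA))$. By \eqref{im} and continuity, $\operatorname{Im}g\le0$ on the upper half-plane. Such a function has the form $c-bz+\sum_\rho c_\rho/(z-\rho)$ with $b,c_\rho\ge0$, and its poles $\rho$ are among the numbers $-1/a_k$. By c) we have $g\ge0$ on $[0,\infty)$, so $b=0$ and $c\ge0$. Since $g$ is linear in $V$, the assertion follows.
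\end{proof}

The next lemma turns a factor $1+\partial_M$ into an actual observation.

\begin{lem}\label{l2}
Let $P\in\cP$, let $M=\sum_xw_xA(x)$ be a finite convex combination of matrices $A(x)\succeq0$, and let $X\in\cA(P^+)$, where $P^+=(1+\partial_M)P$.
\begin{enumerate}
\item[a)] There is a point $x$ with $X+A(x)\in\cA(P)$.
\item[b)] If $X\succeq0$, there is a random point $x$ with $X+A(x)\in\cA(P)$ and
\[
\Ex\,C_P(X+A(x))\preceq C_{P^+}(X).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $P_x=(1+\partial_{A(x)})P$, so that $P^+=\sum_xw_xP_x$. We first show that
\begin{equation}\label{imp}
X\in\cA(P_x)\ \Longrightarrow\ X+A(x)\in\cA(P).
\end{equation}
Fix $\lambda\ge0$ and let $f(z)=P(X+\lambda I+zA(x))$. By Lemma~\ref{l1}~c), $f+f'>0$ on $[0,\infty)$. So $f$ has a positive leading coefficient and at most one zero $\rho$ in $[0,\infty)$, which is simple. If $\rho\ge1$, then at $z=\rho-1$ we have $f<0$ and $f'/f\ge-1$, contradicting $f+f'>0$. Hence $f(1)>0$, which proves \eqref{imp}.

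a) The polynomials $\lambda\mapsto P_x(X+\lambda I)$ are monic of degree $d$, and all their convex combinations are real-rooted. In such a family, the largest zero of some member is at most that of a given convex combination \citep[Section~3]{mss2}. So $X\in\cA(P_x)$ for some $x$.

b) Choose $x$ with probability $w_xP_x(X)/P^+(X)$, which is non-negative by Lemma~\ref{l1}~c). If $P_x(X)>0$, then $X\in\cA(P_x)$ and \eqref{imp} applies. Let $f(z)=P(X+zA(x))$. Lemma~\ref{l1}~d) at the point $X+A(x)$ gives
\[
\nabla P(X+zA(x))=R_0f+\sum_kR_kf_k,\qquad f_k=\frac{f}{1+a_k(z-1)} .
\]
The polynomial $f$ has no positive zero, so $Sf_k(0)-Sf(0)=a_kf_k'(0)\ge0$. Applying $S$ at $z=0$ yields
\[
\nabla P_x(X)\succeq P_x(X)\,C_P(X+A(x)).
\]
If $P_x(X)=0$, we still have $\nabla P_x(X)\succeq0$. Summing with the weights $w_x$ proves b).
\end{proof}

To an approximate design we attach the polynomial
\[
Q=\prod_{i=1}^s(1+\partial_{M_i})^{m_i}\det .
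\]
Removing the factors one at a time by Lemma~\ref{l2} gives the following statement.

\begin{cor}\label{c1}
If $X\in\cA(Q)$, there is an exact design with $X+\sum_{i,h}A_i(x_{ih})\succ0$. If also $X\succeq0$, there is a random exact design with this property and
\[
\Ex\Big(X+\sum_{i,h}A_i(x_{ih})\Big)^{-1}\preceq C_Q(X).
\]
\end{cor}

It remains to bound $C_Q$. Let $g$ be real-rooted with positive leading coefficient and let $\varphi\ge0$. We call $z$ \emph{$\varphi$-good} for $g$ if $z$ exceeds all zeros of $g$ and $g'(z)/g(z)\le\varphi$. The next lemma is due to \citet[Lemma~4.3]{mss3}; we include a short proof.

\begin{lem}\label{l3}
If $z$ is $\varphi$-good for $g$, then $z-1/(1+\varphi)$ is $\varphi$-good for $Sg$.
\end{lem}

\begin{proof}
Points to the right of a good point are good. So we may assume $\varphi=\sum_kb_k$, where $b_k=1/(z-\rho_k)$ and $\rho_k$ are the zeros of $g$. Let $\delta=1/(1+\varphi)$. Then $z-\delta$ exceeds all zeros of $g$ and of $Sg$. Put $c_k=1/(z-\delta-\rho_k)=b_k+\delta b_kc_k$ and $\Delta=\delta\sum b_kc_k$, so that $\sum c_k=\varphi+\Delta$. The Cauchy--Schwarz inequality gives $\Delta^2\le\delta\sum b_kc_k^2$. Hence
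\[
\sum c_k^2=(1+\varphi)\Delta+\delta\sum b_kc_k^2\ge\Delta(1+\varphi+\Delta).
\]
The logarithmic derivative of $Sg$ at $z-\delta$ is $\sum c_k-\sum c_k^2/(1+\sum c_k)$, which is therefore at most $\varphi$.
\end{proof}

\begin{lem}\label{l4}
Let $P\in\cP$, $M\succeq0$, $\delta>0$ and $0<\gamma<1$, and let $m\ge1$ be an integer. Suppose that $Y=X+m\delta M\in\cA(P)$, that $\delta\tr(MC_P(Y))\le\gamma$, and that one of the following conditions holds:
\begin{enumerate}
\item[(i)] $\delta\le1-\gamma/(1-\gamma)$;
\item[(ii)] $m\ge2$, $X\succeq0$ and $\delta\le1-\gamma/(1-1/m)$;
\item[(iii)] $\delta+\gamma\le1-1/m$.
\end{enumerate}
Then $\tilde P=(1+\partial_M)^mP$ satisfies $X\in\cA(\tilde P)$ and $C_{\tilde P}(X)\preceq C_P(Y)$.
\end{lem}

\begin{proof}
Let $t=m\delta$ and $f(z)=P(X+zM)$. Lemma~\ref{l1}~d) at the point $Y$ gives
\begin{equation}\label{grad}
\nabla P(X+zM)=R_0f+\sum_kR_kf_k,\qquad f_k=\frac{f}{1+a_k(z-t)},
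\end{equation}
where $\delta\sum a_k\le\gamma$ and $R_0+\sum R_k=C_P(Y)$.

We claim that $z_0=(m-1)/(1+\varphi)$ is $\varphi$-good for $f$ for some $\varphi\ge0$ with $t(1+\varphi)\le m$. In case (iii) take $1+\varphi=(m-1)/t$. Then $z_0=t$ and $\sum a_k\le\gamma/\delta\le\varphi$. In the other cases take $1+\varphi=1/\delta$, so that $z_0=t-\delta$. We have $\delta a_k\le\kappa$ with $\kappa=\gamma$ in case (i). In case (ii) this holds with $\kappa=1/m$, because the zeros $t-1/a_k$ of $f$ are non-positive. So $z_0$ exceeds all zeros of $f$, and
\[
\frac{f'(z_0)}{f(z_0)}=\sum_k\frac{a_k}{1-\delta a_k}\le\frac{\gamma}{\delta(1-\kappa)}\le\frac{1-\delta}{\delta}=\varphi .
\]
This proves the claim.

The point $z_0$ is also $\varphi$-good for each $f_k$. By Lemma~\ref{l3}, the point $0$ is $\varphi$-good for $S^{m-1}f$ and $S^{m-1}f_k$. Hence $\tilde P(X)=S^mf(0)>0$ and $S^mf_k(0)\le(1+\varphi)S^{m-1}f_k(0)$. By \eqref{shift},
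\[
S^mf(0)-S^mf_k(0)=a_k\big(mS^{m-1}f_k(0)-tS^mf_k(0)\big)\ge0 .
\]
Applying $S^m$ to \eqref{grad} at $z=0$ gives $\nabla\tilde P(X)\preceq\tilde P(X)C_P(Y)$. By Lemma~\ref{l1} the assumptions also hold for $X+\lambda I$, $\lambda\ge0$. So $\tilde P(X+\lambda I)>0$, that is, $X\in\cA(\tilde P)$.
\end{proof}

\subsection{Efficiency bounds based on leverages}

Let $H(\bxi)$ be non-singular. The \emph{leverage} of an observation of the $i$-th design is
\[
\eta_i=\tr\big(M_iH(\bxi)^{-1}\big).
\]
It is an average over $\xi_i$, so single support points may be arbitrarily influential.

\begin{thm}\label{t1}
Let $\eta>0$ and $m\ge1$ satisfy $\eta_i\le\eta$ and $m_i\ge m$ for all $i$. Put $\kappa=\min(\eta,1/m)$, assume $\eta+\kappa<1$, and let
\[
e_L=1-\frac{\eta}{1-\kappa},\qquad e_E=\big(\sqrt{1-\kappa}-\sqrt\eta\,\big)^2 .
\]
\begin{enumerate}
\item[a)] There is a random exact design with $\Ex\,H(\bx)^{-1}\preceq H(\bxi)^{-1}/e_L$.
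\item[b)] There is an exact design with $H(\bx)\succeq e_EH(\bxi)$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $H=H(\bxi)$. For $0\le\lambda<\delta\le1$ and $j=0,\dots,s$ put
\[
P_j=\prod_{i\le j}(1+\partial_{M_i})^{m_i}\det,\qquad Y_j=\delta B-\lambda H+\delta\sum_{i>j}m_iM_i,\qquad\gamma=\frac{\delta\eta}{\delta-\lambda}.
\]
Then $Y_0=(\delta-\lambda)H\succ0$ and $\delta\tr(M_iY_0^{-1})\le\gamma$ for all $i$. Suppose that one of the conditions of Lemma~\ref{l4} holds at each step. Induction on $j$ then gives $Y_j\in\cA(P_j)$ and $C_{P_j}(Y_j)\preceq Y_0^{-1}$. Adding $(1-\delta)B$ to $Y_s$ and using Lemma~\ref{l1}, we obtain
\[
B-\lambda H\in\cA(Q),\qquad C_Q(B-\lambda H)\preceq H^{-1}/(\delta-\lambda).
\]
Both statements now follow from Corollary~\ref{c1} with the following choices.

a) Take $\lambda=0$ and $\delta=e_L$, so that $\gamma=\eta$ and $Y_j\succeq0$. Condition (i) holds if $\kappa=\eta$, and (ii) holds for all $m_i$ if $\kappa=1/m$.

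b) Take $\lambda=e_E$. If $\kappa=1/m$, let $\delta=\lambda+\sqrt{\lambda\eta}$. Then $\delta+\gamma=(\sqrt\lambda+\sqrt\eta)^2=1-1/m$, and (iii) holds. If $\kappa=\eta$, let $\theta=\sqrt{\eta/(1-\eta)}$ and $\delta=1-\theta$. Then $\lambda=(1-\theta)^2/(1+\theta^2)$ and $\gamma=\theta/(1+\theta)$, and (i) holds with equality.
\end{proof}

\subsection{Sharpness of the bounds}

For $m=1$ the constants are $e_L=(1-2\eta)/(1-\eta)$ and $e_E=1-2\sqrt{\eta(1-\eta)}$. We show that they cannot be improved, so that no positive bound exists for $\eta\ge1/2$. For general $m$, at most the correction $\kappa\le1/m$ could be removed.

\begin{thm}\label{t2}
For every $\varepsilon>0$ there are compound design problems with matrices $A_i(x)$ of rank one, $H(\bxi)=I$ and $\eta_i\le\eta$, which have the following properties.
\begin{enumerate}
\item[a)] For given $0<\eta\le1/2$: all $m_i=1$, and every exact design satisfies
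\[
\frac1{(H(\bx)^{-1})_{11}}\le\frac{1-2\eta}{1-\eta}+\varepsilon,\qquad\lambda_{\min}(H(\bx))\le1-2\sqrt{\eta(1-\eta)}+\varepsilon .
\]
\item[b)] For given $m\ge1$ and $0<\eta<1$: all $m_i=m$, and every non-singular exact design satisfies
\[
\frac{d}{\tr H(\bx)^{-1}}\le1-\eta+\varepsilon,\qquad\lambda_{\min}(H(\bx))\le(1-\sqrt\eta)^2+\varepsilon .
\]
\end{enumerate}
In both cases $\bxi$ is an optimal approximate design for the criteria shown.
\end{thm}

\begin{proof}
We describe a design point by a vector $f$ with $A_i(x)=ff^\top$, and $\be_j$ denotes a unit vector. In both constructions all information matrices have unit diagonal. This implies the optimality of $\bxi$.

a) Index the parameters by the vertices of the complete $K$-ary tree of depth $J+1$ with root $1$, and let $a=\eta-1/K>0$. Each vertex $v\ne1$, with parent $u$, has its own design with equal weights on the two points
\[
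\sqrt a\,\be_v\pm\sqrt{b_v}\,\be_u .
\]
Here $b_v=1/K$ if $u=1$, and $b_v=(1-a)/K$ otherwise. Let $B$ be diagonal with entries $1-a$ at the leaves and $0$ elsewhere. Then $H(\bxi)=I$ and $\eta_v=a+b_v\le\eta$.

For an exact design, $H(\bx)$ has the entries $\pm\sqrt{ab_v}$ on the edges. On a tree these signs can be removed by changing the signs of the parameters. Gaussian elimination from the leaves gives the pivots $\sigma_0=1$ and $\sigma_{j+1}=1-a(1-a)/\sigma_j$, which decrease to $1-a$. Therefore $1/(H(\bx)^{-1})_{11}=1-a/\sigma_J\to(1-2a)/(1-a)$.

Next consider vectors that are supported on the subtree of one child of the root and are constant on its levels. On these vectors $H(\bx)$ acts as a tridiagonal form with off-diagonal entries $\sqrt{a(1-a)}$. So $\lambda_{\min}\le1-2\sqrt{a(1-a)}\cos(\pi/(J+2))$. Let $J\to\infty$ and then $K\to\infty$.

b) We may assume that $\eta$ is rational. Take a bipartite graph of girth greater than $4J+2$, with $d$ parameter vertices $j$ of degree $K$ and $s$ design vertices $i$ of degree $\eta mK$. Such graphs exist for all integer degrees at least two \citep{furedi}. Counting edges gives $sm=d/\eta$. Let $B=0$, and let $\xi_i$ be uniform on the points $(mK)^{-1/2}\sum_{j\sim i}\pm\be_j$. Then $H(\bxi)=I$ and $\eta_i=\eta$. For any exact design,
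\[
y^\top H(\bx)y=\sum_i\Big\|\sum_{j\sim i}y_jv_{ij}\Big\|^2\quad\text{with}\quad v_{ij}\in\mathbb R^m,\quad\|v_{ij}\|^2=1/K .
\]

Fix $\alpha>0$ and $|\lambda|\le1$, and suppose that $W=H(\bx)-\lambda I\succeq\alpha I$. We show that there is a number $g$ with
\begin{equation}\label{mp}
\frac12\le g\le\frac{\tr W^{-1}}d,\qquad\lambda\le\frac1{1+\eta g}-\frac1g+o(1),
\end{equation}
where $o(1)$ tends to zero uniformly in $\bx$ as $J,K\to\infty$.

Let $K>1/\alpha$. On the edges put $r^0_{ij}=1-\lambda-1/K$, and for $0\le\ell<J$ define
\[
u^\ell_{ij}=v_{ij}^\top\Big(I+\sum_{k\sim i,\,k\ne j}\frac{v_{ik}v_{ik}^\top}{r^\ell_{ik}}\Big)^{-1}v_{ij},\qquad
\sigma_j^\ell=\sum_{i\sim j}u^\ell_{ij}-\lambda,\qquad r^{\ell+1}_{ij}=\sigma^\ell_j-u^\ell_{ij}.
\]
Note that $u^\ell_{ij}$ is the minimum of $\|v_{ij}+\sum_{k\neq j}y_kv_{ik}\|^2+\sum_{k\ne j}r^\ell_{ik}y_k^2$ over the $y_k$. The ball of radius $2\ell+3$ around $j$ is a tree. Elimination from its boundary therefore shows that $\sigma_j^\ell$ is the minimum of $y^\top Wy$ over all $y$ with $y_j=1$ that are supported within distance $2\ell+2$ of $j$. Hence, by induction on $\ell$,
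\[
0\le u^\ell_{ij}\le1/K,\qquad\alpha\le1/(W^{-1})_{jj}\le\sigma^\ell_j\le2,\qquad 0<r^{\ell+1}_{ij}\le r^\ell_{ij}\le2 .
\]
So for some $\ell<J$ the average of $\Delta_{ij}=r^\ell_{ij}-r^{\ell+1}_{ij}$ over all edges is at most $2/J$. We fix this $\ell$, drop it from the notation, and put $g=d^{-1}\sum_j1/\sigma_j$ and $G_i=\sum_{j\sim i}v_{ij}v_{ij}^\top/r_{ij}$. Since $r_{ij}+u_{ij}=\sigma_j+\Delta_{ij}$, the Sherman--Morrison formula gives
\[
\frac1d\sum_{i}\sum_{j\sim i}\frac{u_{ij}}{\sigma_j+\Delta_{ij}}=\frac1d\sum_i\tr\big(G_i(I+G_i)^{-1}\big).
\]
The left-hand side is at least $1+\lambda g-2/(J\alpha^2)$. The matrices $G_i$ have $d/\eta$ eigenvalues in total. Their mean is at most $\eta g+o(1)$, because $r_{ij}\ge\sigma_j-1/K$. By Jensen's inequality the right-hand side is at most $g/(1+\eta g)+o(1)$. This proves \eqref{mp}.

The maximum of $1/(1+\eta g)-1/g$ over $g>0$ is $(1-\sqrt\eta)^2$. Taking $\alpha=\varepsilon/2$ and $\lambda=(1-\sqrt\eta)^2+\varepsilon/2$, with $\varepsilon$ small, gives the bound on $\lambda_{\min}$ by contradiction. For $\lambda=-\alpha$ the assumption on $W$ always holds, and \eqref{mp} yields $1/g\le1-\eta+\alpha/(1-\eta)+o(1)$. Since $d/\tr H(\bx)^{-1}\le1/g$, the first bound follows for small $\alpha$.
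\end{proof}

\section{Exact Designs in Multiple-Group RCR Models}

\subsection{Model specification}

We use the model of \citet{prus20}, but units of the same group may be observed at different settings. The $h$-th observation of unit $j$ in group $i$ is the $l$-dimensional vector
\[
Y_{ijh}=G_i(x_{ijh})\beta_{ij}+\varepsilon_{ijh},\qquad h=1,\dots,m_i,\quad j=1,\dots,n_i,\quad i=1,\dots,s .
\]
The random parameters $\beta_{ij}\in\mathbb R^p$ have unknown mean $\beta_0$ and covariance matrix $D_i$. The errors have mean zero and covariance matrix $\Sigma_i\succ0$, and all these vectors are uncorrelated. The range of $D_i$ lies in a given subspace $\mathcal R_i$ of dimension $q_i$, the number of random effects. We put $A_i(x)=G_i(x)^\top\Sigma_i^{-1}G_i(x)$ and consider approximate group-designs $\xi_i$ with non-singular moment matrices $M_i$.

Write $\beta_{ij}=\beta_0+D_i^{1/2}u_{ij}=T_{ij}\vartheta$, where $\vartheta$ collects $\beta_0$ and all standardized random effects $u_{ij}$. The matrix of the mixed model equations is
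\begin{equation}\label{hend}
\cH=B+\sum_{i,j}T_{ij}^\top F_{ij}T_{ij},\qquad B=\text{block-diag}(0,I).
\end{equation}
Here $F_{ij}=\sum_hA_i(x_{ijh})$ for an exact design and $F_{ij}=m_iM_i$ for an approximate design. By \citet{henderson}, $\MSE=\cH^{-1}$ is the joint mean squared error matrix of the best linear unbiased estimator (BLUE) of $\beta_0$ and the best linear unbiased predictors of the $u_{ij}$. Linear and $D$-criteria for estimating $\beta_0$ or predicting the $\beta_{ij}$ are thus linear and $D$-criteria of $\MSE$.

The block of $\MSE$ that belongs to $\beta_0$ is $\Cov=[\sum_{i,j}F_{ij}(I+D_iF_{ij})^{-1}]^{-1}$. In particular
\begin{equation}\label{cov}
\Cov(\bxi)=\Big[\sum_in_im_i(M_i^{-1}+m_iD_i)^{-1}\Big]^{-1},
\end{equation}
which is the matrix optimized in \citet{prus20}. The map $F\mapsto F(I+D_iF)^{-1}$ is concave by Lemma~1 of that paper. So no exact design is better for estimation than the optimal approximate group-designs.

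Throughout this section we write
\[
r_i=\min(q_i,p-1),\qquad\nu_i=n_im_i-(n_i-1)r_i,
\]
\[
e_L^*=\min_i\frac{\nu_i-p+1}{n_im_i},\qquad e_E^*=\min_i\frac{(\sqrt{\nu_i}-\sqrt{p-1})^2}{n_im_i},
\]
where $e_E^*$ is used only if all $\nu_i\ge p$. Theorems~\ref{t3} and~\ref{t5} give group $i$ the guarantees known for a single design with $\nu_i$ univariate observations.

\subsection{Worst-case efficiency for estimation and prediction}

\begin{thm}\label{t3}
Let $\nu_i\ge p$ for all $i$. For every $\bxi$ there is a random exact design such that
\[
\Ex\,\MSE(\bx)\preceq\MSE(\bxi)/e_L^*
\]
for all covariance matrices $D_i$ with range in $\mathcal R_i$. In particular, for every linear or $D$-criterion for estimation or prediction, some exact design has efficiency at least $e_L^*$ relative to $\bxi$.
\end{thm}

\begin{proof}
\textbf{Step 1: one group.} We omit the index $i$ and put $k=p-q$. Choose a basis of $\mathbb R^p$ in which $M=I$ and $\mathcal R$ is spanned by the first $q$ basis vectors. Then $\beta_j=(\alpha_j,\gamma)$, where $\gamma\in\mathbb R^k$ is common to all units. We regard $\theta=(\alpha_1,\dots,\alpha_n,\gamma)$ as a fixed parameter. This gives a compound design problem with one design per unit and no prior information. Its moment matrices $\bar M_j$ are the orthogonal projections onto the coordinates $(\alpha_j,\gamma)$. Hence
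\[
\sum_jz_j\bar M_j=\text{block-diag}\Big(z_1I_q,\dots,z_nI_q,\sum_jz_jI_k\Big),\qquad H(\bxi)=\text{block-diag}(mI_{nq},nmI_k).
\]
Let $\Lambda$ denote the application of $\prod_j(1+\partial/\partial z_j)^m$ at $z=0$, so that $Q(X)=\Lambda\det(X+\sum z_j\bar M_j)$. By \eqref{shift},
\begin{equation}\label{lam}
\Lambda\Big[\prod_jz_j^{h_j}\,g\Big(\sum_jz_j\Big)\Big]=\prod_j(m)_{h_j}\cdot\big[S^{nm-\sum h_j}g\big](0),\qquad h_j\le m .
\end{equation}
Put $N=n(m-q)$. The assumption $\nu\ge p$ implies $m\ge q$ and $N\ge k$. So $Q(0)=(m)_q^n(N)_k>0$, and $0\in\cA(Q)$.

The matrix $\nabla Q(0)$ is obtained by applying $\Lambda$ to the adjugate of $\sum z_j\bar M_j$, so $C_Q(0)$ is diagonal. If $k\ge1$, then $N-k+1=\nu-p+1$. By \eqref{lam} the entries for $\gamma$ and for $\alpha_j$ are, respectively,
\[
\frac{(N)_{k-1}}{(N)_k}=\frac1{\nu-p+1},\qquad
\frac{(m)_{q-1}(N+1)_k}{(m)_q(N)_k}=\frac{N+1}{(m-q+1)(\nu-p+1)}\le\frac n{\nu-p+1}.
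\]
If $k=0$, all entries equal $1/(m-p+1)=n/(\nu-p+1)$. By Corollary~\ref{c1} there is a random exact design for the group with
\begin{equation}\label{group}
\Ex\,H(\bx)^{-1}\preceq\frac{nm}{\nu-p+1}\,H(\bxi)^{-1}.
\end{equation}
It depends on $D$ only through $\mathcal R$.

\textbf{Step 2: the mixed model.} Let $H_i$ and $\tilde H_i$ be the approximate and the exact information matrix of group $i$ from Step~1. The parameter $\theta_i$ of this group is a linear function $T_i\vartheta$, and
\[
\cH(\bxi)=B+\sum_iT_i^\top H_iT_i,\qquad\cH(\bx)=B+\sum_iT_i^\top\tilde H_iT_i .
\]
Both matrices are positive definite. The matrix
\[
\begin{pmatrix}B&B\\B&B\end{pmatrix}+\sum_i\begin{pmatrix}T_i^\top\tilde H_iT_i&T_i^\top H_iT_i\\T_i^\top H_iT_i&T_i^\top H_i\tilde H_i^{-1}H_iT_i\end{pmatrix}
\]
is a sum of positive semi-definite matrices. Its Schur complement gives
\begin{equation}\label{schur}
\cH(\bxi)\,\cH(\bx)^{-1}\,\cH(\bxi)\preceq B+\sum_iT_i^\top H_i\tilde H_i^{-1}H_iT_i .
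\end{equation}
By \eqref{group} and $e_L^*\le1$, the expectation of the right-hand side is at most $\cH(\bxi)/e_L^*$.
\end{proof}

The constant is best possible for all values of the parameters, even for the estimation of one mean parameter.

\begin{thm}\label{t4}
Let $p$, $l$, $s$, the numbers $n_i,m_i\ge1$ and $0\le q_i\le p$, and $\varepsilon>0$ be given. There are a model with $\operatorname{rank}D_i=q_i$, a vector $c$ and an approximate design $\bxi$ such that every exact design has efficiency at most $\max(e_L^*,0)+\varepsilon$ relative to $\bxi$ for the estimation of $c^\top\beta_0$.
\end{thm}

\begin{proof}
It suffices to treat $l=1$, since zero rows can be added to $G_i$. It also suffices to treat a single group attaining the minimum in $e_L^*$. Indeed, further groups can only improve $\bxi$. If their regression functions are scaled towards zero, their information vanishes. The variance is a lower semicontinuous function of the information matrix, and finite regions admit only finitely many exact designs.

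Choose $g_0,g_{r+1},\dots,g_{p-1}$ in the span of $\be_1,\dots,\be_r$ such that any $r$ of the vectors $g_0,\be_1,\dots,\be_r,g_{r+1},\dots,g_{p-1}$ are linearly independent. The region has $p$ points with regression vectors
\[
f_0=\be_p+g_0-\sum_{r<k<p}y_k\be_k,\qquad f_k=K\be_k\ \ (1\le k\le r),\qquad f_k=K(\be_k+\tau g_k)\ \ (r<k<p).
\]
Here $0<\tau\le1$, and $y\in\mathbb R^{p-1-r}$ is chosen below independently of $K$ and $\tau$. Let $c=\be_p$ and $D=\sigma\sum_{k\le r}\be_k\be_k^\top$. If $q=p$, we add $\sigma^{-1}\be_p\be_p^\top$ to $D$.

We have $c=f_0+K^{-1}\sum_{k\ge1}c_kf_k$ with bounded $c_k$. Let $\xi$ put weight $1/K$ on each $f_k$, $k\ge1$, and the remaining weight on $f_0$. Then $c^\top M^{-1}c\to1$ as $K\to\infty$, uniformly in $\tau$. We fix a large $K$. By \eqref{cov} the variance under $\xi$ is then close to $1/(nm)$ for all large $\sigma$. It remains to bound the variance of each exact design when first $\sigma\to\infty$ and then $\tau\to0$.

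Fix an exact design and consider a linear estimator. Let $u_j$ be the sum of its coefficients at the observations of unit $j$ at $f_0$. Let $v_{jk}$ be $K$ times the corresponding sum at $f_k$. Unbiasedness requires
\begin{equation}\label{unb}
\sum_ju_j=1,\qquad\sum_jv_{jk}=y_k\quad(r<k<p).
\end{equation}
The variance is at least the sum of the squared coefficients plus $\sigma\sum_j\|\rho_j\|^2$, where
\[
\rho_j=u_jg_0+\sum_{k\le r}v_{jk}\be_k+\tau\sum_{r<k<p}v_{jk}g_k .
\]
By compactness, the lower limit of the minimal variance as $\sigma\to\infty$ is at least the minimal sum of squares under \eqref{unb} and $\rho_1=\dots=\rho_n=0$. It is infinite if these constraints have no solution. For $m\le r$ they have none, since $\rho_j=0$ forces $u_j=0$. So let $m>r$.

Let unit $j$ have $s_j$ observations at $f_{r+1},\dots,f_{p-1}$. The vectors $(v_{jk})_{r<k<p}$ that are compatible with $\rho_j=0$ form a subspace $U_j$ of dimension at most $\min(s_j,m-r)$. It depends only on the points used by unit $j$, and not on $K$, $\tau$ or $y$. We choose $y$ outside the finitely many proper subspaces of the form $U_1+\dots+U_n$ that arise from exact designs. Then \eqref{unb} implies
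\[
\sum_j\min(s_j,m-r)\ge p-1-r .
\]
Call a unit complete if it uses all of $f_1,\dots,f_r$. A complete unit has at most $m-r-s_j$ observations at $f_0$. So the number of observations at $f_0$ in all complete units is at most
\[
\sum_j\big(m-r-\min(s_j,m-r)\big)\le n(m-r)-(p-1-r)=\nu-p+1 .
\]

Suppose that the sum of squares stays bounded along a sequence $\tau\to0$. If unit $j$ does not use $f_k$ for some $1\le k\le r$, then the $k$-th coordinate of $\rho_j=0$ gives $u_j=O(\tau)$, because the $k$-th coordinate of $g_0$ is non-zero. Hence at most $\nu-p+1$ coefficients sum to $1-O(\tau)$. This is impossible if $\nu<p$. Otherwise the Cauchy--Schwarz inequality bounds the limiting variance from below by $1/(\nu-p+1)$.
\end{proof}

\subsection{One design for all criteria}

The realization chosen in Theorem~\ref{t3} depends on the criterion and on the matrices $D_i$, which are rarely known at the planning stage. For estimation this dependence can be avoided.

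\begin{thm}\label{t5}
Let $\nu_i\ge p$ for all $i$. For every $\bxi$ there is an exact design such that
\[
\Cov(\bx)\preceq\Cov(\bxi)/e_E^*
\]
for all covariance matrices $D_i$ with range in $\mathcal R_i$.
\end{thm}

As all $n_i\to\infty$, both $e_E^*$ and $e_L^*$ tend to $\min_i(1-r_i/m_i)$. By Theorem~\ref{t4} this limit is optimal.

\begin{proof}
For $p=1$ take all observations of group $i$ at a support point with maximal $A_i(x)$. Now let $p\ge2$. We fix a group and keep the notation of Step~1 in the proof of Theorem~\ref{t3}. Let $L\theta=n^{-1}\sum_j\beta_j$ and $t^*=(\sqrt\nu-\sqrt{p-1})^2$. We will prove that
\begin{equation}\label{pos}
Q(-tL^\top L)>0\qquad\text{for }0\le t\le t^* .
\end{equation}

\textbf{Step 1: \eqref{pos} implies the theorem.} By Lemma~\ref{l1}~b), $-t^*L^\top L\in\cA(Q)$. Corollary~\ref{c1} gives an exact design with $H(\bx)\succ t^*L^\top L$, and hence $LH(\bx)^{-1}L^\top\preceq I/t^*$. Let $\hat\theta$ be the least squares estimator weighted with $\Sigma^{-1}$. Then $L\hat\theta$ is unbiased for $\beta_0$. In the original basis its covariance matrix is at most
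\[
\frac{M^{-1}}{t^*}+\frac Dn\preceq\frac1{e_E^*}\cdot\frac{M^{-1}+mD}{nm}.
\]
The estimators of different groups are uncorrelated. By \eqref{cov}, their best linear combination has covariance matrix at most $\Cov(\bxi)/e_E^*$, and the BLUE is at least as good.

\textbf{Step 2: a formula for $Q$.} For $a>0$ and a power series $\psi=\sum\psi_jx^j$ define
\[
\phi_a(x)=\sum_{j\ge0}\frac{(-x)^j}{j!\,a(a+1)\cdots(a+j-1)},\qquad\psi^\sharp(u)=\sum_{j=0}^q(q)_j\psi_ju^j .
\]
From now on let $a=m-q+1$, $b=\nu-q+1$ and $\psi(x)=\phi_a(x/n^2)^n$. We have
\[
\det\Big(\sum_jz_j\bar M_j-tL^\top L\Big)=\prod_jz_j^q\,\Big(1-\frac t{n^2}\sum_j\frac1{z_j}\Big)^q\Big(\sum_jz_j-t\Big)^k .
\]
Expand the middle factor, apply \eqref{lam}, and use $(m)_{q-j}=(m)_q/(a(a+1)\cdots(a+j-1))$. This gives
\begin{equation}\label{qf}
Q(-tL^\top L)=(m)_q^n\,\big[\psi^\sharp(tS)\,S^{\nu-q}(z-t)^k\big](0).
\end{equation}
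Here we used $n(m-q)=\nu-q$ for $k\ge1$. For $k=0$ the exponent of $S$ is irrelevant. In the same way, \eqref{shift} gives for every polynomial $f$
\begin{equation}\label{lf}
\big[S^\nu\big((z-t)^qf\big)\big](0)=(\nu)_q\,\big[\phi_b^\sharp(tS)\,S^{\nu-q}f\big](0).
\end{equation}

\textbf{Step 3: a single design with $\nu$ observations.} For $j\le p$ let $\ell_j(t)=[S^\nu z^j](-t)$, which is a Laguerre polynomial. We bound its zeros as in \citet{lwz}. For $\varphi>0$ the point $p/\varphi$ is $\varphi$-good for $z^p$. By Lemma~\ref{l3}, $p/\varphi-\nu/(1+\varphi)$ is $\varphi$-good for $S^\nu z^p$. As $p\ge2$, this point exceeds every zero by more than $1/\varphi$. The minimum of $(p-1)/\varphi-\nu/(1+\varphi)$ over $\varphi>0$ is $-t^*$. So all zeros of $S^\nu z^p$, and hence of its derivatives, are less than $-t^*$.

It follows that $\ell_j>0$ on $[0,t^*]$ and that all zeros of $\ell_j$ are real and exceed $t^*$. By \eqref{lf} with $f=1$,
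\[
\phi_b^\sharp(u)=\frac{\ell_q(u)}{(\nu)_q}=\prod_{h=1}^q\Big(1-\frac u{\lambda_h}\Big),\qquad\lambda_h>t^* .
\]
For $0\le t\le t^*$ the polynomial
\[
g(z)=\phi_b^\sharp(tS)\,S^{\nu-q}(z-t)^k
\]
has positive coefficients, because \eqref{lf} gives $g^{(j)}(0)=(k)_j\,\ell_{p-j}(t)/(\nu)_q$ for $j\le k$.

\textbf{Step 4: comparison.} Write $-\phi_b'/\phi_b=\sum u_jx^j$ and $-\psi'/\psi=\sum v_jx^j$. The equation $x\phi_a''+a\phi_a'+\phi_a=0$ and its analogue for $b$ yield $u_0=1/b$, $v_0=1/(na)$ and, for $j\ge1$,
\[
(b+j)\,u_j=\sum_{h<j}u_hu_{j-1-h},\qquad n(a+j)\,v_j=\sum_{h<j}v_hv_{j-1-h}.
\]
We have $b=na$ if $q=p$, and $b=n(a-1)+1\le na$ otherwise. By induction $0\le v_j\le u_j$. So
\[
\frac{\psi}{\phi_b}=\exp\Big(\sum_j\frac{u_j-v_j}{j+1}x^{j+1}\Big)=\sum_j\omega_jx^j
\]
has coefficients $\omega_j\ge0$, with $\omega_0=1$.

Let $\chi(x)=\phi_b(\mathrm d/\mathrm dx)x^q=x^q\phi_b^\sharp(1/x)=\prod_h(x-1/\lambda_h)$. Then $x^q\psi^\sharp(1/x)=\psi(\mathrm d/\mathrm dx)x^q=\sum_j\omega_j\chi^{(j)}(x)$. Dividing by $\chi$ and putting $x=1/u$, we obtain
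\[
\Omega(u):=\frac{\psi^\sharp(u)}{\phi_b^\sharp(u)}=\sum_{J\subseteq\{1,\dots,q\}}|J|!\,\omega_{|J|}\prod_{h\in J}\frac{u}{1-u/\lambda_h}.
\]
Since $0\le t<\lambda_h$, the power series $\Omega(t+tw)$ in $w$ has non-negative coefficients and constant term at least $1$. We may substitute $w=\mathrm d/\mathrm dz$, because only finitely many terms act on a polynomial. Then \eqref{qf} gives
\[
Q(-tL^\top L)=(m)_q^n\,[\Omega(tS)g](0)\ge(m)_q^n\,g(0)>0 .\qedhere
\]
\end{proof}

\subsection{Computation}

\begin{thm}\label{t6}
Let $\bxi$ and the matrices $A_i(x)$ on its support be given. The design of Theorem~\ref{t5}, and a design as in Theorem~\ref{t3} for a given linear or $D$-criterion, can be computed deterministically. The number of arithmetic operations, including square roots, is polynomial in $p$, in $\sum_in_im_i$ and in the number of support points.
\end{thm}

\begin{proof}
By \eqref{schur}, a given criterion is reduced to linear criteria $\tr(V_i\tilde H_i^{-1})$ for the single groups. Within a group we follow Lemma~\ref{l2} and finish one unit before starting the next. Let $P$ be the polynomial of the observations still to be chosen, and let $X'\succeq0$ be the information of those already chosen, including the current candidate.

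For Theorem~\ref{t3} we take the candidate that minimizes $\tr(V_iC_P(X'))$ subject to $P(X')>0$. By Lemma~\ref{l2}~b) this value never increases. Since $P$ is affine in directions of rank one, $\nabla P(X')$ is determined by the values $P(X'+vv^\top)$ for vectors $v$ with at most two non-zero entries.

For Theorem~\ref{t5} we take a candidate with $X'-t^*L^\top L\in\cA(P)$. By Lemma~\ref{l1}~b) and~c), this holds if and only if $z\mapsto P(X'+(z-t^*)L^\top L)$ has non-negative coefficients and a positive constant term.

So it suffices to evaluate $P(X''-tL^\top L)$, where $X''$ involves the parameters $\alpha_j$ of at most three unfinished units. Let $J$ be the set of the other unfinished units. The determinant to which the differential operators are applied equals
\[
\det\begin{pmatrix}X''+\sum_jz_j\bar M_j&L^\top\\tL&I\end{pmatrix},
\]
where the sum runs over the unfinished units. Eliminating the blocks $z_jI_q$, $j\in J$, shows that it is $\prod_{j\in J}z_j^q$ times a polynomial in at most five variables. These are $\sum_{j\in J}z_j$, $\sum_{j\in J}1/z_j$ (of degree at most $q$) and the remaining $z_j$. The coefficients are found by interpolation. The operators are then applied to each monomial by \eqref{shift} and \eqref{lam}. As in \eqref{qf}, this only requires the first $q+1$ coefficients of $\phi_a^{|J|}$.
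\end{proof}

\begin{rem}\rm
For rational data, the same greedy rule reaches the efficiency $(1-\varepsilon)e_L$ in Theorem~\ref{t1}~a) in randomized polynomial time. Indeed, write $X\succeq0$, $V$ and the $M_i$ as sums of rank-one matrices. By the Cauchy--Binet formula, $P(X)$ and $\partial_VP(X)$ are sums of principal minors of a Gram matrix over the bases of a matroid. \citet[Corollary~C.13]{chenliu} give a fully polynomial randomized approximation scheme for such sums.
\end{rem}

\subsection{Particular cases}

In \citet{prus20} all units of a group receive the same exact design. The worst case for this class is also determined by our results.

\begin{cor}\label{c2}
Let $m_i\ge p$ for all $i$. For exact designs that are identical within groups, Theorems~\ref{t3} and~\ref{t4} hold with $e_L^*$ replaced by $\min_i(m_i-p+1)/m_i$.
\end{cor}

\begin{proof}
Apply \eqref{group} with $n=1$, give the resulting design to all units of the group, and use \eqref{schur} with one summand per unit. For sharpness take the model of Theorem~\ref{t4} with $n=1$ and $q=0$, and a sufficiently small $D_i$ of rank $q_i$.
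\end{proof}

Theorem~\ref{t4} shows that no guarantee is possible for $m_i\le r_i$ without information on the size of the random effects. Theorem~\ref{t1} can use this information. Put $\Psi_i=(M_i^{-1}+m_iD_i)^{-1}$, and call $\tilde q_i=\tr(m_iD_i\Psi_i)\le q_i$ the effective number of random effects.

\begin{cor}\label{c3}
Let $m=\min_im_i$ and
\[
\eta=\max_i\frac1{m_i}\Big(\tilde q_i+\frac{p-\tilde q_i}{n_i}\Big),
\]
and suppose that $\eta+\kappa<1$ in the notation of Theorem~\ref{t1}. Then there is a random exact design with $\Ex\,\MSE(\bx)\preceq\MSE(\bxi)/e_L$, and there is an exact design with $\MSE(\bx)\preceq\MSE(\bxi)/e_E$.
\end{cor}

\begin{proof}
We apply Theorem~\ref{t1} to \eqref{hend} with one design per unit. Block inversion gives
\[
T_{ij}\MSE(\bxi)T_{ij}^\top=M_i^{-1}\Psi_iD_i+M_i^{-1}\Psi_i\Cov(\bxi)\Psi_iM_i^{-1}.
\]
The leverage is the trace of the product of this matrix with $M_i$. It is at most $\eta$, because $\Cov(\bxi)\preceq(n_im_i\Psi_i)^{-1}$ and $\tr(\Psi_iM_i^{-1})=p-\tilde q_i$.
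\end{proof}

\section{Examples}

\subsection{Random intercept}

For a straight line with random intercept we have $p=2$ and $q=1$, so $e_L^*=1-1/m$ for every group size. The worst case occurs in a simple situation. Let the region be $\{0,1\}$, and let the error variance be $\sigma^2$ at the baseline $0$ and $1$ at the point $1$. These variances can be absorbed into the regression functions.

As the variance of the intercept tends to infinity, a unit with $k$ observations at the point $1$ carries the information $(1/k+\sigma^2/(m-k))^{-1}$ on the slope. For integer $k$ this is at most $m-1$. The optimal approximate design promises $m/(1+\sigma)^2$. So the efficiency tends to $1-1/m$ as $\sigma\to0$. The approximate design spends almost nothing on the baseline, whereas every real unit needs one whole observation there.

Table~1 shows the guarantees for a random intercept and $m=5$. They hold for arbitrary regression functions and regions. The case $p=10$ includes the full quadratic model in three factors. For univariate response every exact design that is identical for all units is then singular, and rounding unit by unit gives no guarantee.

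\begin{table}[ht]
\caption{Guaranteed efficiencies for one group with $q=1$ and $m=5$ (rounded down)}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$n$ & $e_L^*$, $p=2$ & $e_E^*$, $p=2$ & $e_L^*$, $p=10$ & $e_E^*$, $p=10$\\
\hline
10 & 0.800 & 0.583 & 0.640 & 0.231\\
100 & 0.800 & 0.723 & 0.784 & 0.579\\
1000 & 0.800 & 0.775 & 0.798 & 0.726\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Random slope}

Now let only the slope be random, with variance $v$, and let the error variance be $1$. For a design with weight $w$ at $1$ and $1-w$ at $0$ we have $\tilde q=mvw/(1+mvw)$. With one observation per unit Theorem~\ref{t3} does not apply. If $vw<1$, Corollary~\ref{c3} applies for large $n$, and its bounds for estimation and prediction tend to
\[
e_L=1-vw,\qquad e_E=\frac{(1-\sqrt{vw})^2}{1+vw}.
\]

\section{Discussion}

We have determined how far approximate designs for compound problems can be realized by exact designs. In general the loss is governed by the leverage of one observation, and the constants are sharp for one observation per design. In multiple-group RCR models the worst-case efficiency for linear criteria is known exactly for all numbers of parameters, random effects, units and observations. The loss $r_i/m_i$ does not disappear when more units are recruited. An approximate design certified by the equivalence theorems of \citet{prus20} can be turned in polynomial time into an exact design with guaranteed efficiency.

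Some questions remain open. For $m\ge2$ the bounds of Theorems~\ref{t1} and~\ref{t2} differ by the term $\kappa\le1/m$. We do not claim that $e_E^*$ is sharp for finite group sizes, or that our constants are sharp for the $D$-criterion of the full parameter vector. We have no polynomial algorithm that attains the constant of Theorem~\ref{t1}~b). Finally, the numbers $n_i$ and $m_i$ were fixed. If they are optimized under a cost constraint, the loss $r_i/m_i$ should be taken into account, since it is largest for units with few observations.

\end{document}
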